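\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\AMP}{\mathsf{AMP}}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
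\allowdisplaybreaks

\title{All-or-Nothing Is the Worst Case:\\ From Gaussian Denoising to Bayes-Optimal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a unit vector $\beta\in\reals^p$, drawn from an arbitrary prior, from samples $(x_i,Y_i)$. Here $x_i$ is standard Gaussian and $Y_i$ depends on $\ip{x_i,\beta}$ through a known channel of finite $\chi^2$-information. We ask how many more samples than the Bayes estimator an algorithm needs if it can access the prior only by denoising $\beta$ in white Gaussian noise.

We show that the worst case over priors is a factor $\kappa\in[1,\infty]$, given by a single-letter formula that involves only the channel. If $\kappa<\infty$, then for every $\eta>0$ there is an algorithm that uses $(1+\eta)\kappa n+O(1)$ samples, $O(1)$ denoiser calls and linear additional time, and comes within $\eta$ of the minimum mean-squared error for $n$ samples. The constants depend on neither the prior nor the dimension. Any factor below $\kappa$ fails on certain all-or-nothing priors, even with exponentially many calls to a denoiser whose error is exponentially small. For linear regression, $\kappa=(1+1/\snr)\log(1+\snr)$, which is the ratio of the two thresholds found by Reeves, Xu and Zadik. For noiseless one-bit measurements, $\kappa=\pi\log2<2.18$.
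\end{abstract}

\section{Introduction}

Let $\beta$ be drawn from a prior $\mu$ on the unit sphere of $\reals^p$, and suppose that we observe conditionally independent samples
\begin{align}\label{eq:model}
x_i\sim\normal(0,I_p),\qquad Y_i\sim w(\,\cdot\mid\ip{x_i,\beta}),
\end{align}
where $w$ is a known channel. Linear regression is the case $Y_i=\ip{x_i,\beta}+W_i$ with $W_i\sim\normal(0,1/\snr)$. One-bit compressed sensing, or learning a halfspace, is the case $Y_i=\sign\ip{x_i,\beta}$. The minimum mean-squared error (MMSE) for $n$ samples is
\begin{align*}
\MMSE_\mu(n):=\E\big\|\beta-\E[\beta\mid (x_i,Y_i)_{i\le n}]\big\|^2 .
\end{align*}

For signals with i.i.d.\ coordinates and $n$ proportional to $p$, single-letter formulas describe both the MMSE \cite{RP,BKMMZ} and the error of approximate message passing (AMP) \cite{BM}. The two can differ, and the difference is widely believed to reflect a computational-statistical gap. Reeves, Xu and Zadik \cite{RXZ} studied linear regression for priors whose single-letter MMSE tends to a step function. They showed that both errors then jump from $1$ to $0$, at sample sizes whose ratio is
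\begin{align}\label{eq:klin}
\klin(\snr):=\Big(1+\frac1{\snr}\Big)\log(1+\snr).
\end{align}
The prior does not appear in this ratio. It is therefore natural to ask whether any prior, with or without independent coordinates, can produce a larger gap.

For a general prior one must first say how an algorithm gets access to it. We give it what AMP uses, namely a \emph{denoiser} that estimates $\beta$ in white Gaussian noise. This is also the object that a diffusion model learns.

In this work we determine the largest possible gap under this form of access, for every channel of finite $\chi^2$-information. Let $\zeta\sim\normal(0,1)$ and $Y\sim w(\cdot\mid\zeta)$. Let $\Psi(q)$ be the mutual information between $Y$ and a Gaussian observation of $\zeta$ that explains a fraction $q$ of its variance, and put
\begin{align}\label{eq:kappa}
\kappa:=\sup_{0\le q<1}\frac{\Psi(1)-\Psi(q)}{(1-q)\Psi'(q)} .
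\end{align}
If $\kappa<\infty$, one message passing algorithm with $(1+\eta)\kappa n+O(1)$ samples comes within $\eta$ of $\MMSE_\mu(n)$, for every prior $\mu$ on the sphere and every dimension (Theorem~\ref{thm:upper}). No algorithm that sees the prior only through subexponentially many calls to a very slightly noisy denoiser can guarantee a smaller factor (Theorem~\ref{thm:lower}). For linear regression, \eqref{eq:kappa} equals \eqref{eq:klin}, so the gap found in \cite{RXZ} is the largest there is. In the i.i.d.\ setting of \cite{RXZ} we also prove a converse: only step functions can attain it (Theorem~\ref{thm:iid}). For halfspaces, the factor is the absolute constant $\pi\log 2$.

The closest earlier guarantee for arbitrary priors is that of Jalal, Karmalkar, Dimakis and Price \cite{JKDP}; see also \cite{AH}. They show that posterior sampling from Gaussian linear measurements is nearly optimal, up to constant factors in the error and up to constant and logarithmic factors in the sample size. Posterior sampling, however, can be intractable for general measurement matrices even when the denoiser is efficient \cite{GJPPX}. Efficient algorithms built from denoisers or projections are studied in \cite{DJM,MMB,ORS}, and state evolution for Lipschitz non-separable denoisers is proved in \cite{BMN}. These works do not compare the algorithm with the Bayes error of a general prior. Spatial coupling removes the gap for i.i.d.\ priors \cite{DJaM}, but it changes the design. All-or-nothing thresholds for sparse generalized linear models were found in \cite{LBM}.

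Our proofs use several known ideas. Adding one measurement at a time comes from \cite{RP}. The description of free energies by first-order equations comes from \cite{Mourrat,CX}, and we apply Kruzhkov's entropy argument \cite{Kruzhkov} to such an equation, one realization at a time. The algorithm is analyzed by Gaussian conditioning \cite{Bolthausen,BM} and orthogonalizes its iterates as in \cite{MW}. The lower bound hides a random codebook from the denoiser, in the spirit of \cite{XP}.

\section{Preliminaries}

\subsection{The single-letter formulas}

Logarithms are natural. Let $\zeta\sim\normal(0,1)$ and $Y\sim w(\cdot\mid\zeta)$, and let $\nu$ be the law of $Y$. We assume the following throughout.

\begin{assumption}\label{ass}
The variables $Y$ and $\zeta$ are not independent, and their joint law has a square-integrable density $L(y,\zeta)$ with respect to $\nu\otimes\normal(0,1)$.
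\end{assumption}

This holds for linear regression, where $\|L\|_2^2=1+\snr$, and for every nontrivial channel with finitely many outputs. For $q\in[0,1]$, write
\begin{align}\label{eq:split}
\zeta=\sqrt q\,G_1+\sqrt{1-q}\,G_2
\end{align}
with $G_1,G_2$ independent standard Gaussians, and set $\Psi(q):=I(G_1;Y)$. For $q<1$ define
\begin{align}\label{eq:J}
J(q):=\frac{\E\big[\E[G_2\mid Y,G_1]^2\big]}{1-q},\qquad
\bar J(q):=2\,\frac{\Psi(1)-\Psi(q)}{1-q}.
\end{align}

We use two standard identities for Gaussian channels, which remain valid with side information \cite{GSV,GWSV,EM}. As functions of the signal-to-noise ratio, the mutual information has derivative one half of the MMSE, and the MMSE has derivative $-\E\tr\Sigma^2$, where $\Sigma$ is the posterior covariance. We also use the elementary fact that, on a probability space,
\begin{align}\label{eq:entcont}
\ell\mapsto\textstyle\int\ell\log\ell\quad\text{is uniformly continuous on $L^2$-bounded sets of nonnegative functions.}
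\end{align}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is continuous, nondecreasing and convex on $[0,1]$, and $2\Psi'=J$ on $[0,1)$. Hence $\bar J$ is positive, continuous and nondecreasing, and $\kappa=\sup_{q<1}\bar J(q)/J(q)\in[1,\infty]$.
\end{lemma}

\begin{proof}
We have $\Psi(q)=\int L_q\log L_q$, where $L_q(y,g)=\E L(y,\sqrt q\,g+\sqrt{1-q}\,G_2)$. The map $q\mapsto L_q$ is continuous in $L^2$, so $\Psi$ is continuous by \eqref{eq:entcont}.

The variable $G_1$ is a Gaussian observation of $\zeta$ with signal-to-noise ratio $s=q/(1-q)$, and $\Psi(q)=I(\zeta;G_1)-I(\zeta;G_1\mid Y)$. Let $\Sigma=\mathrm{Var}(\zeta\mid Y,G_1)$. The first identity above gives $2\Psi'(q)=(1+s)-(1+s)^2\E\Sigma=J(q)$. The second gives $\mathrm dJ/\mathrm ds=\E(1-(1+s)\Sigma)^2\ge0$. Finally, $\Psi(0)=0<\Psi(1)$.
\end{proof}

\subsection{Denoisers}

Let $V_t=t\beta+B_t$, where $B$ is an independent standard Brownian motion in $\reals^p$. Thus $V_t$ is a Gaussian observation of $\beta$ with signal-to-noise ratio $t$. A possibly randomized map $D:(0,\infty)\times\reals^p\to\reals^p$ is an \emph{$\varepsilon$-accurate denoiser} for $\mu$ if
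\begin{align*}
\E\big\|D(t,V_t)-\E[\beta\mid V_t]\big\|^2\le\varepsilon^2\qquad\text{for all }t>0.
\end{align*}
No continuity is required of $D$. Running times count real arithmetic operations, draws of Gaussian or uniform variables, and evaluations of finitely many fixed functions of a response and a real number.

\section{Main Results}

Our first result compares one algorithm with every estimator, under every prior.

\begin{theorem}\label{thm:upper}
Let $w$ satisfy Assumption~\ref{ass} with $\kappa<\infty$, and let $\eta\in(0,1/2)$. There are constants $C,\varepsilon>0$ and an algorithm, all depending only on $(w,\eta)$, with the following property. Let $n,p\ge1$, let $\mu$ be any prior on the unit sphere of $\reals^p$, and let $D$ be an $\varepsilon$-accurate denoiser for $\mu$. Given $n$, the algorithm uses
\begin{align*}
N\le(1+\eta)\kappa n+C
\end{align*}
samples, at most $C$ calls to $D$, and at most $CNp$ other operations. Its output satisfies $\|\hat\beta\|\le1$ and
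\begin{align}\label{eq:main}
\P\Big(\|\hat\beta-\beta\|^2\le\|\tilde\beta-\beta\|^2+\eta\Big)\ge1-\eta
\end{align}
for every estimator $\tilde\beta$ computed from a separate set of $n$ samples with the same $\beta$. The estimator $\tilde\beta$ may depend on $\mu$ and need not be efficient.
\end{theorem}

Take $\tilde\beta$ to be the posterior mean. Since $\|\hat\beta-\beta\|^2\le4$, we obtain the following.

\begin{cor}[Universal bound on the gap]
Under the conditions of Theorem~\ref{thm:upper},
\begin{align*}
\E\|\hat\beta-\beta\|^2\le\MMSE_\mu(n)+5\eta .
\end{align*}
\end{cor}

\begin{remark}
On the sphere, $\E[\beta\mid V_t=v]$ is the mean of the measure proportional to $e^{\ip{v,b}}\mu(\mathrm db)$. Whenever this mean is computable in polynomial time, so is $\hat\beta$. Examples are Markov chains on $\{\pm p^{-1/2}\}^p$, uniform $k$-sparse binary vectors for any $k$, and indicators of uniform spanning trees of a graph, the last two scaled to unit norm.
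\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} assumes no relation between $n$ and $p$ and no concentration property of $\mu$. It does require $\|\beta\|=1$. We do not make the dependence of $C$ and $\varepsilon$ on $\eta$ explicit.
\end{remark}

Our second result shows that $\kappa$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $w$ satisfy Assumption~\ref{ass}, and let $0<\kappa'<\kappa\le\infty$. Fix $q\in[0,1)$ with $\bar J(q)>\kappa'J(q)$. There are a constant $c>0$ and, for each $n$, a random prior $\mu$ on the unit sphere of $\reals^p$, with $p=n^2+1$, such that the following hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item $\E\,\MMSE_\mu(n)\to0$.
\item Let $D$ return the exact posterior mean plus fresh $\normal(0,e^{-2cn}I_p/p)$ noise. Consider any algorithm that uses $\lfloor\kappa'n\rfloor$ samples and accesses $\mu$ only through at most $e^{cn}$ calls to $D$. With probability $1-o(1)$, its output satisfies $\|\hat\beta-\beta\|^2\ge1-q-o(1)$.
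\end{enumerate}
The algorithm in (ii) may know the law of $\mu$ and may run for unlimited time.
\end{theorem}

The priors in Theorem~\ref{thm:lower} have total variance at most $1-q$. Thus the Bayes estimator learns everything, while the algorithm learns nothing. The two theorems together show that a finite factor works for all priors exactly when $\kappa<\infty$. For example, $\kappa=\infty$ whenever $w(\cdot\mid\zeta)=w(\cdot\mid-\zeta)$, because then $J(0)=0$.

\subsection{Illustration of Theorems~\ref{thm:upper} and~\ref{thm:lower} via a conservation law}

This subsection is informal. Let $q(k,t)$ be the squared norm of the posterior mean given $k$ samples and $V_t$. The log-likelihood ratio of these data grows at rate $\Psi(q)$ in $k$ and at rate $q/2$ in $t$. Equality of its mixed derivatives suggests
\begin{align}\label{eq:pde}
\partial_kq=2\,\partial_t\Psi(q).
\end{align}
The prior enters only through the initial condition $q(0,\cdot)$, which describes the denoiser.

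Consider the curve in the $(k,t)$-plane along which $q$ crosses a level $a$. Its slope is the rate at which samples can be exchanged for Gaussian signal-to-noise ratio. Where $q$ is smooth, this rate is $J(a)$. Where $q$ jumps from $q_-\le a$ to $q_+\ge a$, it is
\begin{align*}
2\,\frac{\Psi(q_+)-\Psi(q_-)}{q_+-q_-}\le\bar J(a),
\end{align*}
by convexity. So if $n$ samples take the Bayes estimator past level $a$, then the denoiser reaches level $a$ by time $n\bar J(a)$.

An algorithm that holds an estimate at level $a$ can turn $N$ samples into a Gaussian observation with signal-to-noise ratio $NJ(a)$. If $N>\kappa n$, this exceeds $n\bar J(a)$, and the denoiser returns a better estimate. Progress therefore continues up to the Bayes level. The bound is tight for a jump from $a$ all the way to $1$, which is an all-or-nothing transition.

\section{Applications: Linear and one-bit regression}

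We first evaluate $\kappa$ for the two channels of the introduction.

\begin{prop}\label{prop:const}
For linear regression, $\kappa=\klin(\snr)$. For $Y=\sign(\zeta)$, $\kappa=\pi\log2$. In both cases the supremum in \eqref{eq:kappa} is attained at $q=0$.
\end{prop}

In particular, take any prior on homogeneous halfspaces that has an efficient denoiser. Then $2.18\,n+O(1)$ Gaussian examples allow an efficient algorithm to match, up to any fixed additive error, the Bayes error for $n$ examples.

We next return to the setting of \cite{RXZ}, where the coordinates of $\beta$ are i.i.d.\ with mean zero and variance one, the noise variance is $p/\snr$, and $n/p\to\delta$. Such signals do not have a fixed norm. Here the same bound holds for AMP itself, and the extremal priors can be identified. Let $I(s)$ and $M(s)$ be the mutual information and the MMSE of one coordinate in Gaussian noise with signal-to-noise ratio $s$. Define
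\begin{align*}
\cF_\delta(s)=I(s)+\frac\delta2\,\phi\Big(\frac{s}{\delta\,\snr}\Big),\qquad\phi(x)=x-1-\log x .
\end{align*}
Let $s^*(\delta)$ be the largest global minimizer of $\cF_\delta$. Let $s^\AMP(\delta)$ be its smallest stationary point, that is, the smallest solution of $s(M(s)+1/\snr)=\delta$. The limiting error of AMP per coordinate is $M(s^\AMP(\delta))$, and the limiting MMSE is at least $M(s^*(\delta))$, under the regularity conditions of \cite{BM,RP,BKMMZ}. The next theorem concerns the formulas themselves and does not need those conditions.

\begin{theorem}\label{thm:iid}
Fix $\snr\in(0,\infty)$ and write $\kappa=\klin(\snr)$.
\begin{enumerate}[(i)]
\item For every coordinate distribution of unit variance and every $\delta>0$, we have $s^\AMP(\kappa\delta)>s^*(\delta)$.
\item Consider a family of such distributions indexed by $\epsilon\to0$. Suppose that $s_\epsilon^\AMP(r_\epsilon\delta_\epsilon)\le s^*_\epsilon(\delta_\epsilon)$ for some $\delta_\epsilon>0$ and some $r_\epsilon\to\kappa$. Then
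\begin{align*}
\lim_{\epsilon\to0}M_\epsilon\big(t\,\delta_\epsilon\log(1+\snr)\big)=\begin{cases}1,&0\le t<1,\\0,&t>1.\end{cases}
\end{align*}
\end{enumerate}
\end{theorem}

By \cite{RXZ}, the factor in (i) is approached by normalized Bernoulli$(\epsilon)$ priors. Sparse binary regression therefore has asymptotically the largest gap among all i.i.d.\ priors. By (ii), any family that matches it has an all-or-nothing transition in the single-letter channel.

\appendix

\section{Properties of the posterior under an arbitrary prior}

This section proves the comparison between samples and Gaussian observations that \eqref{eq:pde} suggests. Limits are taken as $n\to\infty$, with $p$ and $\mu$ depending on $n$ in an arbitrary way.

Let $\cG_{k,t}$ be generated by the first $k$ samples and by $(V_u)_{u\le t}$. Let $m_{k,t}$ and $\Sigma_{k,t}$ be the mean and covariance of $\beta$ given $\cG_{k,t}$, and set
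\begin{align*}
q_{k,t}=\|m_{k,t}\|^2,\qquad q(x,\tau)=q_{\lfloor nx\rfloor,n\tau},\qquad \rho_{k,t}=(\E\tr\Sigma_{k,t}^2)^{1/4}.
\end{align*}
We call a random function $g(x,\tau)$ \emph{negligible} if $\sup_{x\in[0,1]}\int_0^A\E|g(x,\tau)|\dd\tau\to0$ for every fixed $A$.

\subsection{The conservation law}

\begin{lemma}\label{lem:pin}
The function $\rho_{\lfloor nx\rfloor,n\tau}$ is negligible. If $v$ is $\cG_{k,t}$-measurable, $\|v\|\le1$ and $t'\ge t$, then
\begin{align}\label{eq:pin}
\E|\ip{\beta-m_{k,t},v}|\le\rho_{k,t},\qquad \E(q_{k,t}-q_{k,t'})^+\le2\rho_{k,t}.
\end{align}
\end{lemma}

\begin{proof}
The MMSE given $\cG_{k,t}$ lies in $[0,1]$ and has derivative $-\rho_{k,t}^4$ in $t$. By H\"older's inequality, $\int_0^A\rho_{k,n\tau}\dd\tau\le A^{3/4}n^{-1/4}$. The first bound in \eqref{eq:pin} follows from $v^\top\Sigma v\le(\tr\Sigma^2)^{1/2}$. The second follows from the first, because
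\begin{align*}
q_{k,t'}-q_{k,t}\ge2\ip{m_{k,t'}-m_{k,t},m_{k,t}}=2\,\E[\ip{\beta-m_{k,t},m_{k,t}}\mid\cG_{k,t'}].&\qedhere
\end{align*}
\end{proof}

For $h>0$, define the local averages
\begin{align*}
Q(x,\tau)=\frac1h\int_\tau^{\tau+h}q(x,u)\dd u,\qquad\Theta(x,\tau)=\frac1h\int_\tau^{\tau+h}\Psi(q(x,u))\dd u .
\end{align*}

\begin{lemma}\label{lem:cons}
Fix $h>0$ and let $\tilde Q(x,\tau)=Q(0,\tau)+2\int_0^x\partial_\tau\Theta(y,\tau)\dd y$. Then $Q-\tilde Q$ is negligible.
\end{lemma}

\begin{proof}
Consider the log-likelihood ratio
\begin{align*}
F_{k,t}=\log\int e^{\ip{V_t,b}-t/2}\prod_{i\le k}L(Y_i,\ip{x_i,b})\,\mu(\mathrm db),
\end{align*}
and put $f(x,\tau)=F_{\lfloor nx\rfloor,n\tau}/n$. For fixed $k$, It\^o's formula gives $\mathrm dF_{k,t}=\frac12q_{k,t}\dd t+\ip{m_{k,t},\mathrm d\tilde B_t}$, where $\tilde B_t=V_t-\int_0^tm_{k,u}\dd u$ is the innovation Brownian motion. Hence
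\begin{align}\label{eq:dt}
f(x,\tau+h)-f(x,\tau)=\tfrac h2\,Q(x,\tau)+\text{negligible}.
\end{align}

Now fix $t$. Given $\cG_{k,t}$, the next sample has density $\ell(z,y)=\E[L(y,\ip{z,\beta})\mid\cG_{k,t}]$ with respect to $\normal(0,I_p)\otimes\nu$, and $F_{k+1,t}-F_{k,t}=\log\ell(x_{k+1},Y_{k+1})$. This increment has conditional mean $\int\ell\log\ell$. Its conditional second moment is $\int\ell\log^2\ell\le1+\|\ell\|_2^2\le1+\|L\|_2^2$.

Dropping the subscripts $k,t$, we compare $\ell$ with $\ell_0(z,y)=\E_G L(y,\ip{z,m}+\sqrt{1-q}\,G)$, where $G\sim\normal(0,1)$. This function satisfies $\int\ell_0\log\ell_0=\Psi(q)$. Let $K(r)=\int\E[L(y,G)L(y,G')]\,\nu(\mathrm dy)$, where $G,G'$ are standard Gaussians with correlation $r$. By the Hermite expansion, $K$ is a power series with summable nonnegative coefficients, so it is continuous on $[-1,1]$. If $\beta,\beta'$ are independent posterior samples, expanding the square gives
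\begin{align*}
\|\ell-\ell_0\|_2^2=\E\big[K(\ip{\beta,\beta'})-2K(\ip{\beta,m})+K(q)\,\big|\,\cG_{k,t}\big].
\end{align*}
Both inner products have conditional mean $q$ and conditional variance at most $\tr\Sigma^2+2m^\top\Sigma m\le3(\tr\Sigma^2)^{1/2}$. By Lemma~\ref{lem:pin} and \eqref{eq:entcont}, $\int\ell\log\ell-\Psi(q)$ is negligible. We now sum over $k$. The martingale part has variance $O(n)$, so
\begin{align}\label{eq:dk}
f(x,\tau)-f(0,\tau)=\int_0^x\Psi(q(y,\tau))\dd y+\text{negligible}.
\end{align}
To finish, evaluate $f(x,\tau+h)-f(x,\tau)-f(0,\tau+h)+f(0,\tau)$ once by \eqref{eq:dt} and once by \eqref{eq:dk}.
\end{proof}

\subsection{From samples to Gaussian observations}

\begin{lemma}\label{lem:speed}
For fixed $a\in(0,1)$ and $\alpha>0$,
\begin{align}\label{eq:speed}
\int_0^\alpha(q(1,\tau)-a)^+\dd\tau\le\int_0^{\bar J(a)+\alpha}(q(0,\tau)-a)^+\dd\tau+o_P(1).
\end{align}
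\end{lemma}

\begin{proof}
We first control the averaging. For $0\le u\le h$ we have $\int_0^A[q(x,\tau+u)-q(x,\tau)]\dd\tau\le h$. The negative part of the integrand is negligible by \eqref{eq:pin}, uniformly in $u$. Since $\Psi$ is uniformly continuous, it follows that
\begin{align}\label{eq:moll}
\lim_{h\to0}\limsup_{n\to\infty}\sup_{x\in[0,1]}\int_0^A\E\big[\,|Q-q|+|\Theta-\Psi(Q)|\,\big]\dd\tau=0 .
\end{align}
Moreover, $\Theta\ge\Psi(Q)$ by convexity, and $(\partial_\tau Q)^-$ is negligible for fixed $h$.

Write $S=\bar J(a)$. Let $\chi:\reals\to\reals$ be smooth, with $\chi=0$ on $(-\infty,0]$ and with $\chi''$ a probability density supported in $[0,a]$. Let $\varphi:[0,\infty)\to[0,1]$ be smooth, nonincreasing and compactly supported. Below, $\varphi$ and $\varphi'$ are evaluated at $\tau+Sx$. Set
\begin{align*}
\mathcal E(x)=\int_0^\infty\varphi\,\chi(Q(x,\tau))\dd\tau .
\end{align*}
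Replace $Q$ by $\tilde Q$, differentiate in $x$, and then change back to $Q$. Lemma~\ref{lem:cons} permits this, because $\chi$ and $\chi'$ are Lipschitz and $|\partial_\tau\Theta|\le\Psi(1)/h$. We obtain
\begin{align}\label{eq:energy}
\mathcal E(1)-\mathcal E(0)=\int_0^1\!\!\int_0^\infty\big[S\varphi'\chi(Q)+2\varphi\,\chi'(Q)\,\partial_\tau\Theta\big]\dd\tau\dd x+o_P(1).
\end{align}

Define $H=\int_0^Q\chi''(b)\,(\Theta-\Psi(b))\dd b$. Then $H\ge0$ and
\begin{align*}
\chi'(Q)\,\partial_\tau\Theta=\partial_\tau H-\chi''(Q)\,(\Theta-\Psi(Q))\,\partial_\tau Q\le\partial_\tau H+\text{negligible}.
\end{align*}
Insert this in \eqref{eq:energy} and integrate by parts in $\tau$. The boundary term at $\tau=0$ is nonpositive, so
\begin{align*}
\mathcal E(1)-\mathcal E(0)\le\int_0^1\!\!\int_0^\infty|\varphi'|\,\big(2H-S\chi(Q)\big)\dd\tau\dd x+o_P(1).
\end{align*}
If $b\le a$ and $b\le Q\le1$, convexity gives $2(\Psi(Q)-\Psi(b))\le\bar J(b)(Q-b)\le S(Q-b)$. Since $\chi(Q)=\int_0^Q\chi''(b)(Q-b)\dd b$, we conclude that
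\begin{align*}
2H-S\chi(Q)\le2\,(\Theta-\Psi(Q)).
\end{align*}
Let $n\to\infty$ and then $h\to0$. By \eqref{eq:moll},
\begin{align*}
\int_0^\infty\varphi(\tau+S)\chi(q(1,\tau))\dd\tau\le\int_0^\infty\varphi(\tau)\chi(q(0,\tau))\dd\tau+o_P(1).
\end{align*}
Finally, let $\chi$ tend uniformly to $(\cdot-a)^+$, and let $\varphi$ tend in $L^1$ to the indicator of $[0,S+\alpha]$.
\end{proof}

\begin{prop}\label{prop:transfer}
Fix $a\in(0,1)$ and $\alpha>0$. Let $t=n(\bar J(a)+\upsilon)$, where $\upsilon$ is independent and uniform on $[\alpha,2\alpha]$. Then $\ip{\beta,m_{0,t}}=q_{0,t}+o_P(1)$. Moreover, for every estimator $\tilde\beta$ based on the first $n$ samples,
\begin{align*}
\P\big(\|\tilde\beta-\beta\|^2\le1-a-\alpha\ \text{ and }\ q_{0,t}\le a\big)\to0 .
\end{align*}
\end{prop}

\begin{proof}
The first claim follows from Lemma~\ref{lem:pin}. For the second, we may assume $\|\tilde\beta\|\le1$, since projecting onto the unit ball reduces the error. For every $u\ge0$,
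\begin{align*}
\|\tilde\beta-\beta\|^2\ge1-q_{n,u}-2\ip{\beta-m_{n,u},\tilde\beta}.
\end{align*}
By Lemma~\ref{lem:pin}, on the event in question the left side of \eqref{eq:speed} is therefore at least $\alpha^2-o_P(1)$. On the same event, the right side is at most $\int_0^{\bar J(a)+\alpha}(q_{0,n\tau}-q_{0,t})^+\dd\tau+o_P(1)$. This is $o_P(1)$, again by Lemma~\ref{lem:pin}.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:upper}}

We construct an algorithm that uses $N=\lceil(1+\eta)\kappa n\rceil$ samples. We show that the probability in \eqref{eq:main} tends to one along every sequence of instances with $n\to\infty$ and $\varepsilon\to0$. This yields $n_0$ and $\varepsilon$, depending only on $(w,\eta)$, for which \eqref{eq:main} holds whenever $n\ge n_0$. For $n<n_0$ we run the algorithm with $n_0$ in place of $n$. We write ``w.h.p.'' for ``with probability tending to one.''

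\paragraph{Parameters.}
Choose $\theta\in(0,1)$ with $(1-\theta)^2(1+\eta)\ge(1+\theta)^2$. By Lemma~\ref{lem:psi}, we can choose $\alpha\in(0,\eta/8)$ so that
\begin{align*}
\bar J(a+2\alpha)+2\alpha\le(1+\theta)\bar J(a)\qquad\text{for }0\le a\le1-\eta/2 .
\end{align*}
Put $a_j=j\alpha$, $T=\lceil(1-\eta)/\alpha\rceil$ and $N_0=\lceil(1-\theta)N\rceil$. Draw $\upsilon$ uniformly from $[\alpha,2\alpha]$, and set $t_j=n(\bar J(a_j+\alpha)+\upsilon)$. Since $\bar J\le\kappa J$, for $j<T$ we have
\begin{align}\label{eq:budget}
t_{j+1}\le(1+\theta)\kappa nJ(a_j)\le\frac{1-\theta}{1+\theta}\,N_0J(a_j).
\end{align}

Write $\E_j$ for expectation in the scalar model \eqref{eq:split} with $q=a_j$. Note that $J>0$, because $\kappa<\infty$. For $j<T$, choose a bounded function $\psi_j(y,g)$, Lipschitz in $g$ uniformly in $y$, such that
\begin{align}\label{eq:score}
\frac{\E_j[G_2\psi_j(Y,G_1)]^2}{(1-a_j)\,(\E_j[\psi_j(Y,G_1)^2]+1)}>(1-\theta)J(a_j).
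\end{align}
A large multiple of an $L^2$-approximation of $\E_j[G_2\mid Y,G_1]$ will do. We take $\psi_0$ to depend on $y$ only.

\paragraph{The algorithm.}
Let $(X,Y)$ consist of $N_0$ samples, and split the remaining samples evenly into $T$ batches. Append $T$ independent standard Gaussian columns to $X$. Vectors in $\reals^p$, including $\beta$, are padded with zeros, and $\mathbf f_1,\dots,\mathbf f_T$ denote the new coordinate vectors.

The algorithm builds a path $\hat V$, started at $0$, that imitates $V$. After round $j$ the path is defined on $[0,s_j]$, where $s_{-1}=0$. Round $0$ consists of Steps 3 and 4, rounds $1,\dots,T-1$ consist of all four steps, and round $T$ consists of Step 1. The algorithm stops if any quantity is undefined. Let $P_j$ be the projection onto the span of the orthonormal vectors $e_0,\dots,e_{j-1}\in\reals^{N_0}$ built in Step 3, and set $\hat\Gamma_0=1$.

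\begin{enumerate}
\item \emph{Denoise and test.} Stop if $s_{j-1}<t_j$. Otherwise let $d_j$ be the unit vector in the direction of $D(t_j,\hat V_{t_j})$. Let $\lambda_j$ be the average of $\psi_0(Y_i)\ip{x_i,d_j}/\E[\zeta\psi_0(Y)]$ over batch $j$. \emph{Accept} round $j$ if $\lambda_j\ge\sqrt{a_j+\alpha/2}$, and stop otherwise.

\item \emph{Predict.} Set $u_j=(\sqrt{a_j}/\lambda_j)\,d_j+(1-a_j/\lambda_j^2)^{1/2}\,\mathbf f_j$. Let $\hat\Gamma_j$ be the Gram matrix of $(\beta,u_1,\dots,u_j)$, indexed from $0$, with each unknown entry $\ip{\beta,u_i}$ replaced by $\sqrt{a_i}$. Padding the vectors $\hat c_l$ of Step 3 with zeros, set
\begin{align*}
\hat\omega_j=P_j^\perp Xu_j+\sum_{l<j}(\hat\Gamma_j\hat c_l)_j\,e_l .
\end{align*}

\item \emph{Score.} Let $r_j$ be $\psi_j(Y,\hat\omega_j)$, evaluated coordinatewise, plus fresh $\normal(0,I_{N_0})$ noise. Set $e_j=P_j^\perp r_j/\|P_j^\perp r_j\|$. Define $\hat z_j\in\reals$ by $\sum_{l\le j}\ip{r_j,e_l}\hat z_l=N_0\,\E_j[\zeta\psi_j(Y,G_1)]$, and set
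\begin{align*}
\hat c_j=\hat\Gamma_j^{-1}\big(\hat z_j,\ip{\hat\omega_1,e_j},\dots,\ip{\hat\omega_j,e_j}\big)^\top .
\end{align*}

\item \emph{Extend the path.} Draw $Z_j'\sim\normal(0,I_p)$. Writing $[\cdot]_p$ for the first $p$ coordinates, set
\begin{align*}
s_j=s_{j-1}+\frac{\hat c_{j,0}^{\,2}}{1+\theta},\qquad
\hat V_{s_j}=\hat V_{s_{j-1}}+\frac{\hat c_{j,0}}{1+\theta}\Big(\Big[X^\top e_j-\sum_{i=1}^j\hat c_{j,i}u_i\Big]_p+\sqrt\theta\,Z_j'\Big).
\end{align*}
Fill in the path on $(s_{j-1},s_j)$ with an independent Brownian bridge.
\end{enumerate}
The output is $\hat\beta=\sqrt{a_j}\,d_j$ for the last accepted round $j$, or $0$ if no round is accepted. The bridges only need to be sampled at $t_1,\dots,t_T$. The cost is therefore at most $T$ denoiser calls and $O(Np)$ other operations.

\paragraph{Gaussian conditioning.}
Statements about round $j$ refer to the event that the relevant step is carried out. Given $\beta$ and $d_j$, the statistic $\lambda_j$ has mean $\ip{\beta,d_j}$ and variance $O(1/n)$. Hence
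\begin{align}\label{eq:lambda}
\lambda_j=\ip{\beta,d_j}+O_P(n^{-1/2}),\qquad\ip{\beta,u_j}=\sqrt{a_j}+O_P(n^{-1/2}).
\end{align}
Let $U_j=[\beta,u_1,\dots,u_j]=[o_0,\dots,o_j]\Lambda_j$ be the QR factorization. Let $\Gamma_j=U_j^\top U_j$, and let $\Pi_j$ be the projection onto the range of $U_j$. Because of the vectors $\mathbf f_i$, the diagonal entries of $\Lambda_j$ are at least $\sqrt{\alpha/2}$. Thus $\Lambda_j^{-1}$ is bounded, and $\hat\Gamma_j^{-1}=\Gamma_j^{-1}+O_P(n^{-1/2})$.

Condition on $\beta$ and reveal $Xo_0,\ Y,\ X^\top e_0,\ Xo_1,\ X^\top e_1,\dots$ in this order. Reveal each batch and each auxiliary random variable when it is used. Every query vector is determined by the past, so the part of $X$ orthogonal to all previous queries remains standard Gaussian. After adding independent Gaussian components in the ranges of $P_j$ and $\Pi_j$, we can write
\begin{align*}
P_j^\perp Xo_j=P_j^\perp\xi_j,\qquad\Pi_j^\perp X^\top e_j=\Pi_j^\perp Z_j,
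\end{align*}
where each $\xi_j$ and each $Z_j$ is a standard Gaussian vector independent of the past. After the algorithm stops, we define these vectors by fresh draws. Note that $\xi_0=X\beta$, so the rows of $(Y,\xi_0,\dots,\xi_{T-1})$ are i.i.d.

Let $\Xi_j=[\xi_0,\dots,\xi_j]$, and define
\begin{align*}
\Omega_j=[\xi_0,\omega_1,\dots,\omega_j]:=\Xi_j\Lambda_j,\qquad c_j:=\Gamma_j^{-1}\Omega_j^\top e_j=\Lambda_j^{-1}\Xi_j^\top e_j .
\end{align*}
The projections $P_j$ increase with $j$, and $e_j=P_j^\perp e_j$. This gives the exact identities
\begin{align}\label{eq:exact}
P_j^\perp XU_j=P_j^\perp\Omega_j,\qquad X^\top e_j=U_jc_j+\Pi_j^\perp Z_j .
\end{align}
For $i>l$, the inner product $\ip{\xi_i,e_l}$ is standard Gaussian. Since $\Lambda_j$ is upper triangular, padding $c_l$ with zeros gives
\begin{align}\label{eq:old}
\Gamma_j^{-1}\Omega_j^\top e_l=\Lambda_j^{-1}\Xi_j^\top e_l=c_l+O_P(1),\qquad l\le j .
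\end{align}
Also $\|c_l\|=O_P(\sqrt n)$.

\begin{lemma}\label{lem:book}
For $j<T$, we have $\|\hat c_j-c_j\|=O_P(1)$, and $s_j\ge t_{j+1}$ w.h.p.
\end{lemma}

\begin{proof}
We show by induction on $j$ that $\|\hat\omega_j-\omega_j\|$ (for $j\ge1$), $|\hat z_j-\ip{\xi_0,e_j}|$ and $\|\hat c_j-c_j\|$ are $O_P(1)$.

By \eqref{eq:exact}, $P_j^\perp\hat\omega_j=P_j^\perp\omega_j$. For $l<j$, equation \eqref{eq:old} and the induction hypothesis give $\ip{\omega_j,e_l}=(\hat\Gamma_j\hat c_l)_j+O_P(1)$. Hence $\|\hat\omega_j-\omega_j\|=O_P(1)$.

For $j\ge1$ we have $\omega_j=\Xi_jb$, where the unit vector $b$ is the last column of $\Lambda_j$. Consider the functions $\xi\,\psi_j(y,\ip{b,\xi})$ and $\psi_j(y,\ip{b,\xi})^2$ of one row $(y,\xi)$. They are Lipschitz in $b$, with square-integrable Lipschitz constants. Their empirical means are therefore within $O_P(n^{-1/2})$ of their expectations, uniformly over unit vectors $b$ \cite[Example 19.7]{vdV}. Replacing $\omega_j$ by $\hat\omega_j$ changes the corresponding sums by $O_P(\sqrt n)$. Taking the noise in $r_j$ into account, and using $b_0=\sqrt{a_j}+O_P(n^{-1/2})$, we get
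\begin{align}
\ip{\xi_0,r_j}&=N_0\,\E_j[\zeta\psi_j]+O_P(\sqrt n),\label{eq:l1}\\
\|r_j\|^2&=N_0\,(\E_j[\psi_j^2]+1)+O_P(\sqrt n),\label{eq:l2}\\
(\Lambda_j^{-1}\Xi_j^\top r_j)_0&=N_0\,\E_j[G_2\psi_j]/\sqrt{1-a_j}+O_P(\sqrt n).\label{eq:l3}
\end{align}
To check \eqref{eq:l3}, note that for fixed $b$ the vector $\E[\xi\,\psi_j(Y,\ip{b,\xi})]$ lies in the span of $\mathbf e=(1,0,\dots,0)^\top$ and $b$. These are the first and last columns of $\Lambda_j$. The coefficient of $\mathbf e$ is found by taking the inner product with $\mathbf e-b_0b$. For $j=0$, all three relations follow from Chebyshev's inequality.

The noise in $r_j$ ensures that $\ip{r_j,e_j}\ge\sqrt{N_0}/2$ w.h.p. Comparing \eqref{eq:l1} with the definition of $\hat z_j$ gives $\hat z_j=\ip{\xi_0,e_j}+O_P(1)$. It follows that $\hat c_j=c_j+O_P(1)$, which completes the induction.

By \eqref{eq:old}, the left side of \eqref{eq:l3} equals $\sum_{l\le j}\ip{r_j,e_l}\,\hat c_{l,0}+O_P(\sqrt n)$. The Cauchy--Schwarz inequality, \eqref{eq:l2} and \eqref{eq:score} now give $\sum_{l\le j}\hat c_{l,0}^{\,2}\ge(1-\theta)N_0J(a_j)$ w.h.p. By \eqref{eq:budget}, this implies $s_j\ge t_{j+1}$.
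\end{proof}

\paragraph{Change of measure.}
By \eqref{eq:exact}, the increment of the path in round $j$ is
\begin{align*}
\frac{\hat c_{j,0}}{1+\theta}\Big(\hat c_{j,0}\beta+[Z_j]_p+\sqrt\theta\,Z_j'+\Delta_j\Big),\qquad\Delta_j:=\big[U_j(c_j-\hat c_j)-\Pi_jZ_j\big]_p .
\end{align*}
The vector $\Delta_j$ is determined before $Z_j'$ is drawn. Moreover $\|\Delta_j\|=O_P(1)$, by Lemma~\ref{lem:book} and because $\Pi_j$ has rank $j+1$. Define a probability measure $\tilde\P$ by
\begin{align*}
\frac{\mathrm d\tilde\P}{\mathrm d\P}=\prod_j\exp\Big(-\frac{\ip{\Delta_j,Z_j'}}{\sqrt\theta}-\frac{\|\Delta_j\|^2}{2\theta}\Big),
\end{align*}
where the product runs over the rounds in which Step 4 is carried out. The logarithm of this density is $O_P(1)$ under $\P$. For every event $E$ and every $K>0$, we have $\P(E)\le e^K\tilde\P(E)+\P(\mathrm d\tilde\P/\mathrm d\P<e^{-K})$. Therefore
\begin{align}\label{eq:contig}
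\tilde\P(E_n)\to0\quad\Longrightarrow\quad\P(E_n)\to0 .
\end{align}

Place $\beta$, $\upsilon$, the $n$ samples used by $\tilde\beta$, and the random seeds for the $T$ denoiser calls in the initial $\sigma$-field. Their law is the same under both measures. Under $\tilde\P$, the vector $Z_j'+\Delta_j/\sqrt\theta$ is standard Gaussian given the past, and all other conditional laws are unchanged. The number $\hat c_{j,0}$ is determined before $Z_j$ is revealed. So under $\tilde\P$, the increment in round $j$ is conditionally $\normal((s_j-s_{j-1})\beta,(s_j-s_{j-1})I_p)$.

For the analysis, continue $\hat V$ beyond its last endpoint as a Brownian motion with drift $\beta$. Then, under $\tilde\P$, the process $\hat V_t-t\beta$ is exactly a standard Brownian motion independent of the initial $\sigma$-field.

\paragraph{Conclusion.}
Define $d_j$ for all $1\le j\le T$ from the continued path, and let $\mathsf e=\|\tilde\beta-\beta\|^2$. Apply Proposition~\ref{prop:transfer} under $\tilde\P$ with $a=a_j+\alpha$, and use $\varepsilon\to0$. We find that, with $\tilde\P$-probability tending to one,
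\begin{align*}
\mathsf e\le1-a_j-2\alpha\quad\Longrightarrow\quad\ip{\beta,d_j}\ge\sqrt{a_j+3\alpha/4}\qquad\text{for all }1\le j\le T .
\end{align*}
By \eqref{eq:contig}, the same holds w.h.p.\ under $\P$. By \eqref{eq:lambda} and Lemma~\ref{lem:book}, w.h.p.\ the algorithm then accepts every round $j\le T$ with $a_j\le1-\mathsf e-2\alpha$.

Let $j$ be the last accepted round, with $j=0$ if there is none. W.h.p., either $j=T$ or $1-a_j<\mathsf e+3\alpha$. If $j\ge1$, then \eqref{eq:lambda} also gives $\ip{\beta,d_j}\ge\sqrt{a_j}$ w.h.p. Hence, w.h.p.,
\begin{align*}
\|\hat\beta-\beta\|^2\le1-a_j\le\max\{\eta,\ \mathsf e+3\alpha\}\le\mathsf e+\eta .\tag*{\qed}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:lower}}

By the choice of $q$, there are rates
\begin{align*}
R_0:=\tfrac12\kappa'(1-q)J(q)<R_1<R<R_2<\Psi(1)-\Psi(q).
\end{align*}
Let $d=n^2$. Draw $\lceil e^{Rn}\rceil$ independent uniform unit vectors $z_i\in\reals^d$, and let $\mu$ be uniform on the points $\beta_i=(\sqrt q,\sqrt{1-q}\,z_i)$. By symmetry we may take $\beta=\beta_1$.

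With $k=\Theta(n)$ samples, write the design as $[g,X]$, where $g$ is its first column. W.h.p., $\|XX^\top/d-I_k\|\le n^{-1/4}$. Given such an $X$, the density of $Xz_i$ at a point $\xi$ with $\|\xi\|^2\le2k$ is
\begin{align}\label{eq:dens}
\frac{\Gamma(d/2)\,\big(1-\xi^\top(XX^\top)^{-1}\xi\big)^{(d-k-2)/2}}{\pi^{k/2}\,\Gamma((d-k)/2)\,\det(XX^\top)^{1/2}}\le e^{o(n)}\,\frac{e^{-\|\xi\|^2/2}}{(2\pi)^{k/2}} .
\end{align}
Let $E$ be the event that the bound on $X$ holds and $\|Xz_1\|^2\le2k$. Then $\P(E)\to1$.

\paragraph{Part (i).}
Take $k=n$ and use Shannon's threshold decoder. With $L_q$ as in the proof of Lemma~\ref{lem:psi}, set
\begin{align*}
\imath(\xi)=\sum_{l\le n}\log\frac{L(Y_l,\sqrt q\,g_l+\sqrt{1-q}\,\xi_l)}{L_q(Y_l,g_l)} .
\end{align*}
Accept index $i$ if $\|Xz_i\|^2\le2n$ and $\imath(Xz_i)\ge R_2n$. The law of large numbers gives $\imath(Xz_1)/n\to\Psi(1)-\Psi(q)$, so index $1$ is accepted w.h.p. Given the data, $e^{\imath(\xi)}$ has mean one when $\xi$ is standard Gaussian. By Markov's inequality and \eqref{eq:dens}, on $E$ each other index is accepted with probability at most $e^{-R_2n+o(n)}$. A union bound shows that $\beta$ is recovered exactly w.h.p.

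\paragraph{Part (ii).}
Take $k=\lfloor\kappa'n\rfloor$. For a unit vector $v\in\reals^d$, consider the spherical cap
\begin{align*}
\mathcal C(v)=\{z:\sqrt d\,\ip{v,z}\ge\sqrt{2R_1n}\}.
\end{align*}
We claim that there is $c'>0$ such that, if $v$ is any function of the data and of independent randomness, then
\begin{align}\label{eq:miss}
\P(E,\ z_1\in\mathcal C(v))\le e^{-c'n}.
\end{align}

To prove this, fix a small $\gamma>0$. Write $\sqrt d\,v=X^\top b+\sqrt d\,v_\perp$ with $Xv_\perp=0$, so that $\|b\|\le1+o(1)$ on $E$. Given the data and $\xi=Xz_1$, the component of $z_1$ in the kernel of $X$ is uniform on a sphere of radius at most one. Hence $\sqrt d\,\ip{v_\perp,z_1}\le\gamma\sqrt n$, except with exponentially small probability.

It remains to bound $\ip{b,\xi}$. By \eqref{eq:dens}, at the cost of a factor $e^{o(n)}$ we may treat $\xi$ as standard Gaussian and independent of $(g,X)$. Its coordinates are then conditionally independent given the data. Let $\xi'$ be $\xi$ with its entries clipped at a large constant, and let $\bar\xi=\E[\xi'\mid g,Y]$. Then
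\begin{align*}
\ip{b,\xi}\le\|b\|\,\|\bar\xi\|+\|b\|\,\|\xi-\xi'\|+\ip{b,\xi'-\bar\xi}.
\end{align*}
Except with exponentially small probability, the three terms are at most $\sqrt{2R_0n}+\gamma\sqrt n$, $\gamma\sqrt n$ and $\gamma\sqrt n$, respectively. The first two bounds follow from Cram\'er's theorem and \eqref{eq:J}. The third follows from Hoeffding's inequality, conditionally on the data. Choosing $4\gamma<\sqrt{2R_1}-\sqrt{2R_0}$ proves \eqref{eq:miss}.

Each cap has measure $e^{-R_1n+o(n)}$, and the caps form a class of VC dimension at most $d+1$. Put $\tau=(R-R_1)/2$. By the relative deviation inequality for VC classes \cite[Theorem 5.1]{BBL}, w.h.p.\ every cap contains at least $e^{\tau n}$ of the points $z_i$ with $i\ge2$.

The exact denoiser at an input $y$ averages the $\beta_i$ with weights proportional to $e^{\ip{y,\beta_i}}$. Let $v$ be the direction of the last $d$ coordinates of $y$, chosen arbitrarily if they vanish. If $z_1\notin\mathcal C(v)$, then $\beta_1$ has weight at most $e^{-\tau n}$, and deleting it changes the average by at most $2e^{-\tau n}$.

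Now run the algorithm with the noisy denoiser from which $\beta_1$ has been deleted. The directions of its queries and of its output are functions of the data and of independent randomness. If $c<c'$, then by \eqref{eq:miss} w.h.p.\ none of their caps contains $z_1$. For each such query, the two noisy answers are within total variation distance $\sqrt p\,e^{(c-\tau)n}$. If also $c<\tau/2$, this run can therefore be coupled with the true run so that they agree w.h.p.

Consequently, w.h.p.\ the last $d$ coordinates of $\hat\beta$ point in a direction $v$ with $\ip{v,z_1}\le\sqrt{2R_1/n}$. This gives $\|\hat\beta-\beta\|^2\ge(1-q)(1-2R_1/n)$. \qed

\subsection{Proof of Proposition~\ref{prop:const}}

For linear regression, $J(q)=1/(1-q+1/\snr)$ and $\bar J(q)=\log(1+(1-q)\snr)/(1-q)$. Their ratio is $\bar J(q)/J(q)=\klin((1-q)\snr)$. Since $\klin'(x)=(x-\log(1+x))/x^2>0$, the ratio is largest at $q=0$.

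For the sign channel, let $\Phi$ be the standard Gaussian distribution function and $h_2$ the binary entropy. Put $A(x)=4\Phi(x)\Phi(-x)$. With $x\sim\normal(0,q/(1-q))$, direct computation gives
\begin{align*}
\Psi(1)-\Psi(q)=\E\,h_2(\Phi(x)),\qquad(1-q)\Psi'(q)=\frac1\pi\,\E\,\frac{e^{-x^2}}{A(x)} .
\end{align*}
The ratio equals $\pi\log2$ at $q=0$. By symmetry, it now suffices to prove
\begin{align}\label{eq:onebit}
A(x)\,h_2(\Phi(x))\le e^{-x^2}\log2\qquad\text{for }x\ge0 .
\end{align}

First let $x\le5/2$. Tops{\o}e's inequality \cite{Topsoe} states that $h_2(u)\le(4u(1-u))^{1/\log4}\log2$. So the left side of \eqref{eq:onebit} is at most $A(x)^{1.7}\log2$. The identity
\begin{align*}
A(x)=\frac4\pi\int_0^1\frac{e^{-x^2(1+t^2)/2}}{1+t^2}\dd t
\end{align*}
shows that $1.7\log A(x)+x^2$ is a convex function of $x^2$. It vanishes at $x=0$. It is negative at $x=5/2$, because $A(5/2)<1/40$ and $1.7\log40>25/4$. This proves \eqref{eq:onebit} on $[0,5/2]$.

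Now let $x\ge5/2$, and put $u=\Phi(-x)\le e^{-x^2/2}/(x\sqrt{2\pi})$. The left side of \eqref{eq:onebit} is at most $4u^2(1-\log u)$, which is increasing in $u$. It is therefore at most
\begin{align*}
\frac2\pi\,e^{-x^2}\Big(\frac12+\frac{1+\log(x\sqrt{2\pi})}{x^2}\Big)\le\frac2\pi\,e^{-x^2}<e^{-x^2}\log2 .\tag*{\qed}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:iid}}

Write $s^*=s^*(\delta)$. We claim that
\begin{align}\label{eq:iid}
s\Big(M(s)+\frac1\snr\Big)\le\delta\,\klin(\snr\,M(s))\qquad\text{for }0<s\le s^* .
\end{align}
Let $x=\snr\,M(s)$ and $s_1=\delta\,\snr/(1+x)$. If $s\le s_1$, the left side is at most $\delta$, and $\klin\ge1$. Suppose that $s>s_1$. Since $2I'=M$ is nonincreasing and $\phi\ge0$,
\begin{align*}
0\ge2\cF_\delta(s^*)-2\cF_\delta(s_1)\ge(s-s_1)M(s)-\delta\,\phi\Big(\frac1{1+x}\Big)=sM(s)-\delta\log(1+x).
\end{align*}
Multiplying by $1+1/x$ gives \eqref{eq:iid}. As $M(s)<1$ and $\klin$ is strictly increasing, the right side of \eqref{eq:iid} is less than $\kappa\delta$. Thus $\cF_{\kappa\delta}$ has no stationary point in $(0,s^*]$, which proves (i).

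For (ii), drop the index $\epsilon$ and apply \eqref{eq:iid} at $s=s^\AMP(r\delta)$. The left side equals $r\delta$, and $r\to\kappa$. This forces $M(s)\to1$, and hence $s/\delta\to\log(1+\snr)$. The case $t<1$ follows by monotonicity.

Next, evaluate $\cF_\delta$ at $\delta\,\snr/(1+\snr)$ and use $I(u)\le u/2$. This gives
\begin{align*}
sM(s)+\int_s^{s^*}M(u)\dd u+\delta\,\phi\Big(\frac{s^*}{\delta\,\snr}\Big)\le2\cF_\delta(s^*)\le\delta\log(1+\snr).
\end{align*}
The second and third terms on the left are therefore $o(\delta)$. The third gives $s^*/\delta\to\snr>\log(1+\snr)$. The second, together with the monotonicity of $M$, then gives the case $t>1$. \qed

\end{document}
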